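# Multidimensional Random Walks with an Almost Uniform Steady State

Claude

*Autonomous unpublished manuscript*

## Abstract

Frontier sampling (FS) crawls a graph with $m$ random walkers that start at uniformly sampled vertices, and it moves one walker per step. Its joint steady state is close to its starting distribution: on a fixed irregular graph, the total variation distance between them is of order $m^{-1/2}$. We ask how small this distance can be made by changing only the rule that selects the walker.

We give a rule that reads only the current degrees, samples edges uniformly in steady state, and has distance exponentially small in $m$ on every fixed graph. On a connected irregular graph, no rule decays faster than exponentially. A second degree-based rule is optimal on every connected graph among reversible rules, including rules designed for that graph. This optimality holds up to a constant factor in the number of walkers, and a factor of order (average degree)/(minimum degree) in the distance.

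The improvement also matters on graphs that change according to a sequence fixed in advance. With degrees at most three, FS can be far from uniform edge sampling after $O(m^4)$ steps, while our first rule stays close for exponentially many steps.

## 1 Introduction

Large networks are often measured by crawling. A crawler can typically afford a few uniformly sampled vertices and many neighbor queries. A random walk turns neighbor queries into uniformly sampled edges, but only once it reaches steady state. A bottleneck in the graph can delay this beyond any reasonable budget.

Ribeiro and Towsley [1] address the problem by bringing the steady state closer to the start. Their method, *Frontier sampling* (FS), keeps $m$ walkers. At each step it selects one of them with probability proportional to its degree and moves it to a random neighbor. In steady state FS samples edges uniformly. Yet the joint position of its walkers resembles $m$ uniformly sampled vertices, which is how they were initialized.

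The resemblance is imperfect. The distance between the two distributions is of order $m^{-1/2}$, and later versions of FS keep proportional selection [2]. This rate looks like an unavoidable central limit effect, which suggests the following question.

*If each step must move one walker over a uniformly chosen incident edge, how close to uniform can the joint steady state be?*

### Contributions

Let $d$, $d_{\min}$ and $d_{\max}$ be the average, minimum and maximum degree. We propose *Threshold sampling* (TS), which differs from FS only in how it selects the walker.

1. **Exponentially small distance.** Given $d_{\max}$, TS has an edge-uniform steady state within distance $(1-d/d_{\max})^m$ of uniform. In the worst case over graphs with a given ratio $d_{\max}/d$, no rule improves this by more than a factor of two. Without any knowledge of the graph, TS achieves $(d/d_{\min}-1)(1-d/d_{\max})^{m-1}$.

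2. **A barrier on every graph.** On each connected irregular graph, every selection rule has distance at least $\rho^m/2$, where $\rho>0$ depends only on the graph.

3. **Optimality graph by graph.** On each connected graph, a parameter-free version of TS with $O(m)$ walkers comes within a factor $O(d/d_{\min})$ of the best reversible rule with $m$ walkers. We express the optimum explicitly through the degree distribution. The comparison extends to non-reversible rules on graphs without degree correlations, in a sense defined in Section 5.2.

4. **Evolving graphs.** On a changing graph with degrees at most three, the small defect of FS can grow to a constant error within $O(m^4)$ steps. On any such sequence fixed in advance, the error of TS after $B$ steps is at most $2B(2/3)^{m-1}$.

### Outline

Section 2 fixes notation. Section 3 analyzes FS and other proportional rules. Section 4 introduces TS, and Section 5 proves the lower bounds and states the optimality theorem. Section 6 applies the results to disconnected, power-law and evolving graphs. Section 7 covers related work, and Section 8 discusses limitations. Two longer proofs appear in the appendices.

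## 2 Definitions

Let $G=(V,E)$ be a finite simple undirected graph without isolated vertices. It need not be connected. As in [1], $E$ contains both orientations of each edge, so $d=|E|/|V|$. Let $P$ be the transition matrix of the simple random walk, $\mu$ the uniform distribution on $V$, and $\pi(v)=\deg(v)/|E|$.

The *relative degree* of $v$ is
$$a(v)=\deg(v)/d=\pi(v)/\mu(v).$$
Its extreme values are $a_{\min}\le 1\le a_{\max}$. We write $\|\cdot\|$ for total variation distance and set
$$\tau=\|\pi-\mu\|=\tfrac12\,\mathbb E_\mu|a-1|,\qquad h(s)=\pi(a\ge s).$$
Note that $\mu(a\ge s)\le h(s)/s$.

A *frontier* is a vector $x\in V^m$, with $m\ge2$. Deleting its $i$-th coordinate gives $x_{-i}$. We write $a_i=a(x_i)$, $S=\sum_i a_i$ and $S_i=S-a_i$. Expectations over frontiers are under $\mu^m$ unless stated otherwise.

A *schedule* assigns a probability vector $(q_1(x),\dots,q_m(x))$ to each frontier. It may depend on the entire graph. A step selects walker $i$ with probability $q_i(x)$, moves it to a uniformly chosen neighbor, and samples the edge it crosses. A *steady state* is a stationary distribution $\nu$ of this Markov chain. It is *reversible* if it satisfies detailed balance, and *edge-uniform* if a step from $\nu$ samples each edge with probability $1/|E|$.

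On a connected graph every steady state is edge-uniform. Indeed, let $r(v)$ be the probability that a step starts at $v$. The expected number of walkers at each vertex is preserved, so $r=rP$ and hence $r=\pi$.

The quantity we study is
$$D(\nu)=\|\nu-\mu^m\|.$$
Walkers started uniformly can be coupled with stationary walkers so that their whole trajectories agree with probability $1-D(\nu)$. If $\nu$ is edge-uniform, the edge label density estimator of [1] therefore has bias at most $D(\nu)$, for every budget and regardless of the mixing time.

We will repeatedly use the fact that
$$|\mathbb E_\nu F-\mathbb E_{\mu^m}F|\le 2D(\nu)\max|F|. \tag{1}$$

## 3 Frontier Sampling and Proportional Schedules

All schedules that we construct come from the following lemma.

**Lemma 3.1.** *Let $w:V^{m-1}\to(0,\infty)$, and put*
$$W(x)=\sum_i a_i\,w(x_{-i}),\qquad Z=\mathbb EW.$$
*The schedule $q_i(x)=a_iw(x_{-i})/W(x)$ has the reversible, edge-uniform steady state $\nu=W\mu^m/Z$. Moreover, $D(\nu)\le\mathbb E|W-1|$.*

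*Proof.* Under $\nu$, the probability of being at $x$ and moving walker $i$ over a specified edge out of $x_i$ is $\mu^m(x)w(x_{-i})/(dZ)$. This depends neither on $x_i$ nor on the edge, which gives detailed balance and edge-uniformity. Finally,
$$2D(\nu)=\mathbb E|W/Z-1|\le\mathbb E|W-1|+|Z-1|\le2\,\mathbb E|W-1|.\qquad\square$$

FS is the case $w=1/m$. A first attempt to improve it is to select walkers in proportion to some other positive score $c(v)$. This does not help.

**Theorem 3.2.** *Let $G$ be connected and let $q_i(x)\propto c(x_i)$. If $c$ is not proportional to the degree, then $D(\nu)\to1$ as $m\to\infty$. If it is, the schedule is FS and*
$$\frac{\tau}{\sqrt{8m}}\le D(\nu)\le\frac12\sqrt{\frac{\operatorname{Var}_\mu(a)}{m}}.$$

*Proof.* The chain is irreducible, so its steady state is unique. Apply Lemma 3.1 with $w(x_{-i})=\prod_{j\ne i}a_j/c(x_j)$. Under $\nu$, one uniformly chosen coordinate has law $\pi$, and the others are independent with law proportional to $a/c$. If this law is not $\mu$, the law of large numbers gives $D(\nu)\to1$.

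For FS, $D(\nu)=\frac1{2m}\mathbb E|\sum_i(a_i-1)|$. The upper bound follows from Cauchy–Schwarz. For the lower bound, symmetrize and apply Khintchine's inequality $\mathbb E|\sum\pm b_i|\ge(\sum b_i^2/2)^{1/2}$ [3]. This gives
$$D(\nu)\ge\frac{1}{2m\sqrt8}\,\mathbb E\Big(\sum_i(a_i-1)^2\Big)^{1/2}. \tag{2}$$
The square root is at least $m^{-1/2}\sum_i|a_i-1|$, whose mean is $2\tau\sqrt m$. $\square$

## 4 Threshold Sampling (TS)

By Lemma 3.1, we should look for weights that make $W$ nearly equal to one. Define
$$f(t)=\prod_j(1-ta_j),\qquad f_i(t)=\prod_{j\ne i}(1-ta_j).$$
Since $-f'=\sum_i a_if_i$, for every $T$ we have
$$\sum_i a_i\int_0^T f_i(t)\,dt=1-f(T). \tag{3}$$
The $i$-th integral does not involve walker $i$, as the lemma requires. The error $f(T)$ is a product of $m$ factors, so it can be exponentially small.

To choose $T$ without knowing the graph, each walker computes a threshold from the degrees of the *other* walkers. For a list $y$ of $m-1$ positive numbers with sum $\Sigma(y)$, let
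$$w(y)=\int_0^{1/\theta(y)}\prod_j(1-ty_j)\,dt. \tag{4}$$
We consider three thresholds.

- **TS-fixed:** $\theta(y)=a_{\max}$.
- **TS-max:** $\theta(y)=\max_j y_j$.
- **TS-quartile:** $\theta(y)$ is the smallest entry $s$ of $y$ such that the entries larger than $s$ sum to at most $\Sigma(y)/4$.

Rescaling all degrees and thresholds by a common factor leaves the selection probabilities unchanged. The algorithm can therefore use raw degrees. TS-fixed then needs $d_{\max}$, and the other two versions need no parameters.

> **Algorithm 1: Threshold Sampling**
> 1. Sample $x_1,\dots,x_m$ independently and uniformly from $V$.
> 2. For each $i$, compute $w_i$ from (4) using the list $(\deg(x_j))_{j\ne i}$.
> 3. Select $i$ with probability proportional to $\deg(x_i)\,w_i$.
> 4. Move walker $i$ to a uniformly chosen neighbor and record the edge.
> 5. Return to line 2 until the budget is spent.

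TS uses the same number of queries as FS. Expanding $f$ and dividing out each linear factor computes all weights in $O(m^2)$ arithmetic operations. The steady state of TS always means the one given by Lemma 3.1.

### 4.1 Fixed and Maximum Thresholds

For these two thresholds the integrand in (4) is positive in the interior of its range, so Lemma 3.1 applies.

**Theorem 4.1.** *On every graph:*

*(I) TS-fixed satisfies $D(\nu)\le\mathbb E|W-1|=(1-1/a_{\max})^m$.*

*(II) TS-max satisfies $D(\nu)\le\mathbb E|W-1|\le(1/a_{\min}-1)(1-1/a_{\max})^{m-1}$.*

*Proof.* For (I), equation (3) gives $1-W=\prod_j(1-a_j/a_{\max})$. The factors are independent and nonnegative, with mean $1-1/a_{\max}$.

For (II), let $M=\max_j a_j$. Every upper limit of integration is at least $1/M$, and the integrands are nonnegative. Hence $W\ge1-f(1/M)=1$, and $\mathbb E|W-1|=Z-1$.

Put $g(t)=\mathbb E_\mu(1-ta)_+$. Since $w(y)=\int_0^\infty\prod_j(1-ty_j)_+\,dt$, independence gives
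$$Z=m\int_0^\infty g(t)^{m-1}\,dt.$$
The function $g$ equals $1-t$ on $[0,1/a_{\max}]$, is convex, and vanishes from $1/a_{\min}$ onward. Bounding it by its chord between these two points yields
$$Z\le1-\Big(1-\frac1{a_{\max}}\Big)^m+\Big(\frac1{a_{\min}}-\frac1{a_{\max}}\Big)\Big(1-\frac1{a_{\max}}\Big)^{m-1}.$$
This simplifies to (II). $\square$

### 4.2 The Quartile Threshold

The bounds of Theorem 4.1 are governed by the largest degree, even when the vertices of that degree carry very few edges. TS-quartile lets such vertices exceed the threshold. The integrand in (4) may then change sign, so we must check that the weights remain positive.

**Lemma 4.2.** *For the quartile threshold and $0\le t\le1/\theta(y)$,*
$$\Big|\prod_j(1-ty_j)\Big|\le e^{-t\Sigma(y)/2}.$$
*Moreover, $1/(5\Sigma(y))\le w(y)\le2/\Sigma(y)$.*

*Proof.* Write $\Sigma=\Sigma(y)$. Entries at most $\theta(y)$ satisfy $0\le1-ty_j\le e^{-ty_j}$. The others satisfy $|1-ty_j|\le e^{ty_j}$ and sum to at most $\Sigma/4$. This proves the first claim, and integrating it gives the upper bound on $w$.

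Let $M=\max_j y_j$. On $[0,1/M]$ the product is at least $(1-t\Sigma)_+$, so this interval contributes at least $1/(2\Sigma)$. If $M>\Sigma/4$, then $\theta(y)=M$ and nothing remains. Otherwise the rest of the integral has absolute value at most
$$\int_{4/\Sigma}^\infty e^{-t\Sigma/2}\,dt=2e^{-2}/\Sigma.$$
The result follows from $1/2-2e^{-2}>1/5$. $\square$

## 5 The Best Steady State vs. the Uniform Distribution

### 5.1 Arbitrary Schedules

We first show that exactly uniform steady states are impossible on connected irregular graphs.

**Theorem 5.1.** *Let $\nu$ be a steady state of any schedule.*

*(I) If $G$ is connected and irregular, then $D(\nu)\ge\rho^m/2$ for some $\rho>0$ that depends only on $G$.*

*(II) If $\nu$ is edge-uniform, then $D(\nu)\ge h(2m)/2$.*

*Proof.* The matrix $P$ has a basis of real eigenfunctions. On a connected graph, one is constant and the others have eigenvalue different from one and mean zero under $\pi$. Since $\mu\ne\pi$, one of the latter has $\mathbb E_\mu\phi\ne0$. Write $P\phi=\beta\phi$ and normalize so that $\max|\phi|=1$.

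Let $\Phi(x)=\prod_i\phi(x_i)$. Whichever walker is selected, the expected value of $\Phi$ after the step is $\beta\Phi(x)$. Stationarity thus forces $\mathbb E_\nu\Phi=0$, while $\mathbb E_{\mu^m}\Phi=(\mathbb E_\mu\phi)^m$. Equation (1) proves (I) with $\rho=|\mathbb E_\mu\phi|$.

For (II), let $A=\{a\ge2m\}$. A step from $\nu$ starts in $A$ with probability $h(2m)$, so the frontier meets $A$ with at least this probability. Under $\mu^m$ it meets $A$ with probability at most $m\mu(A)\le h(2m)/2$. $\square$

### 5.2 Reversible Schedules and Neutral Graphs

Call $G$ *neutral* if the degree of a uniformly chosen neighbor of $u$ has the same distribution for every $u$. Since $\pi P=\pi$, this distribution is that of the degree under $\pi$.

Every relative degree distribution occurs in a connected, non-bipartite neutral graph. Given $G$, take the vertex set $V\times\mathbb Z_N$ with $N=2d_{\max}^2+1$. Join $(u,i)$ to $(v,j)$ when the cyclic distance between $i$ and $j$ lies in $[1,\deg(u)\deg(v)]$. Then $(u,i)$ has $2\deg(u)\deg(v)$ neighbors in each block $\{v\}\times\mathbb Z_N$, and its relative degree is $a(u)$. Each block contains a spanning odd cycle, and any two blocks are joined.

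For real $k>0$, define
$$\Psi(k)=\max\Big\{\tau^k,\ \sup_{s\ge2}\big(h(s)/2\big)^{\max(1,\,k/s)}\Big\}.$$
This depends only on the relative degree distribution.

**Theorem 5.2.** *Let $\nu$ be a steady state of some schedule. Suppose either that $G$ is connected and $\nu$ is reversible, or that $G$ is neutral. Then:*

*(I) $D(\nu)\ge\Psi(7m)/2$.*

*(II) If $h(a_{\max})\ge1/2$, then $D(\nu)\ge(1-1/a_{\max})^m/2$.*

*Proof.* We first show that, under $\nu$, the multiset of degrees consists of one degree drawn according to $\pi$ and $m-1$ further degrees independent of it.

In the reversible case, detailed balance says that $\nu(x)q_i(x)/\pi(x_i)$ is unchanged when $x_i$ crosses an edge. By connectivity it is a function $w_i(x_{-i})\ge0$. Thus $\nu(x)=\sum_i\pi(x_i)w_i(x_{-i})$, which has the claimed form. In the neutral case, take one step from $\nu$. The new degree of the walker that moved is independent of its index and of the old frontier.

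Consequently, if $\phi$ is a function of the degree with $|\phi|\le1$ and $\mathbb E_\pi\phi=0$, then $\mathbb E_\nu\prod_i\phi(x_i)=0$. By (1),
$$D(\nu)\ge|\mathbb E_\mu\phi|^m/2.$$
Taking $\phi=1-\mathbf 1_A/\pi(A)$ with $A=\{a=a_{\max}\}$ proves (II). Taking $\phi=\pi(A)-\mathbf 1_A$ with $A=\{a>1\}$ gives $D(\nu)\ge\tau^m/2$, which covers the first term of $\Psi(7m)$.

For the second term, fix $s\ge2$ such that $A=\{a\ge s\}$ is nonempty. Put
$$\delta=\pi(A)<1,\qquad r=\mu(A)/\delta\le1/s,\qquad u=mr.$$
Let $K$ count the walkers in $A$. Under $\mu^m$, $K$ is binomial with parameters $m$ and $r\delta$. Under $\nu$, $K=Y+\xi$, where $\xi$ is Bernoulli$(\delta)$ and independent of $Y\ge0$.

If $u\le1/2$, the event $K\ge1$ gives $D(\nu)\ge\delta-u\delta\ge\delta/2$, which suffices.

Suppose $u>1/2$. Let $J$ be the least odd integer with $J\ge4u-1/2$, so that $J<7u$. Set
$$z=1-1/\delta,\qquad F(k)=z^k\,\mathbf 1\{k\le J\}.$$
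The quantity $(1-\delta)F(Y)+\delta F(Y+1)$ vanishes unless $Y=J$, in which case it is negative. Hence $\mathbb E_\nu F(K)\le0$.

Under $\mu^m$ we have $\mathbb Ez^K=(1-r)^m\ge4^{-u}$, because $r\le1/2$. Since $|z|\le1/\delta$, the terms with $K>J$ contribute in absolute value at most
$$\sum_{k>J}\frac{u^k}{k!}\le4^{-J-1}e^{4u}\le\frac12\Big(\frac e4\Big)^{4u}\le\frac12\,4^{-u}.$$
So $\mathbb E_{\mu^m}F(K)\ge4^{-u}/2$. As $|F|\le\delta^{-J}$, equation (1) gives
$$D(\nu)\ge4^{-u-1}\delta^J\ge(\delta/2)^{7u}\ge(\delta/2)^{7m/s}.\qquad\square$$

Every rational value $a_{\max}>1$ is attained by a complete bipartite graph, and there $h(a_{\max})=1/2$. Applying part (II) to the corresponding neutral graph shows that Theorem 4.1(I) is worst-case optimal within a factor of two, among all schedules.

### 5.3 Optimality of the Quartile Threshold

Our main theorem says that the obstructions recorded by $\Psi$ are essentially the only ones.

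**Theorem 5.3.** *On every graph and for every $m\ge8000$, TS-quartile satisfies*
$$D(\nu)\le\frac{25000}{a_{\min}}\,\Psi\Big(\frac m{4000}\Big).$$

Appendix A contains the proof. We have not optimized the constants. Combining Theorems 5.2 and 5.3 gives the following.

**Corollary 5.4.** *Let $G$ be connected, and let $\nu^\star$ be a reversible steady state of any schedule with $m$ walkers. Then TS-quartile with $28000m$ walkers satisfies*
$$D(\nu)\le50000\,\frac d{d_{\min}}\,D(\nu^\star).$$
*If $G$ is neutral, $\nu^\star$ need not be reversible.*

For an illustration, suppose there are two degrees, and the larger has relative degree $s\ge2$ and $\pi$-mass $\delta$. The bound of Theorem 4.1(II) is $\frac{\delta}{1-\delta}(1-1/s)^m$. In contrast, $\Psi(k)\le\delta^{k/s}$ for $k\ge s$. For small $\delta$, the quartile threshold gains a factor of order $\log(1/\delta)$ in the exponent.

## 6 Results

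### 6.1 Disconnected Graph Example

Consider two components of equal size, one 2-regular and the other 10-regular. This is a simplified form of the graph $G_{AB}$ of [1]. Here $a_{\min}=1/3$ and $a_{\max}=5/3$.

For even $m$, the binomial mean absolute deviation shows that FS has distance $\frac13\binom m{m/2}2^{-m}$. By Theorem 4.1, TS-max has distance at most $5(0.4)^m$.

| $m$ | FS | TS-max (upper bound) |
|---|---|---|
| 10 | $0.082$ | $5.3\times10^{-4}$ |
| 20 | $0.059$ | $5.5\times10^{-8}$ |
| 100 | $0.027$ | $8.1\times10^{-40}$ |

*Table 1: Distance between the joint steady state and the uniform distribution, computed from the formulas above.*

The gap also appears in estimation bias. With $K$ walkers in the denser component, each FS step samples that component with probability $5K/(m+4K)$, whereas the correct fraction is $5/6$. A Taylor expansion about $K=m/2$ gives a bias of $-5/(27m)+O(m^{-2})$ at every budget. The bias of TS-max is at most $5(0.4)^m$ in absolute value.

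### 6.2 Power-Law Degrees

With heavy tails, $m$ is often smaller than $a_{\max}$ and Theorem 4.1 says little. In this regime TS-quartile has the best possible exponent among all schedules.

**Corollary 6.1.** *Let $\gamma,c_1,c_2>0$, and suppose that*
$$c_1s^{-1-\gamma}\le\mu(a\ge s)\le c_2s^{-1-\gamma}\qquad(2\le s\le a_{\max}).$$
*Let $m\le a_{\max}/2$. With constants depending only on $\gamma,c_1,c_2$:*

*(I) every edge-uniform steady state has $D=\Omega(m^{-\gamma})$;*

*(II) TS-quartile has $D=O(m^{-\gamma}/a_{\min})$;*

*(III) FS has $D=\Omega(m^{-1/2}+m^{-\gamma/(1+\gamma)})$.*

*Proof.* Integrating the tail gives $h(s)=\Theta(s^{-\gamma})$ on $[2,a_{\max}]$. Theorem 5.1(II) then proves (I).

Each term of the supremum defining $\Psi(k)$ is at most $h(s)2^{-k/s}=O(k^{-\gamma})$. Also $1-\tau\ge(1-h(s))/s$ for every $s\ge1$, so $\tau$ is bounded away from one. Theorem 5.3 proves (II), with $m<8000$ absorbed into the constant.

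For (III), use (2), which does not require connectivity. We have $\tau\ge\mu(a\ge2)=\Omega(1)$, which gives the first term. With probability bounded away from zero, some $a_i$ is at least $2m^{1/(1+\gamma)}$, which gives the second. $\square$

For example, when the degree density decays with exponent three ($\gamma=1$) and $d/d_{\min}$ is bounded, the distance improves from at least order $m^{-1/2}$ to the optimal order $m^{-1}$.

### 6.3 Evolving Graphs

Let $G_1,G_2,\dots$ be graphs without isolated vertices on a common vertex set, fixed in advance. Step $t$ uses the edges and degrees of $G_t$, and the walkers start uniformly. Let $\operatorname{err}(B)$ be the total variation distance between the $B$-th sampled edge and a uniform edge of $G_B$.

**Theorem 6.2.**

*(I) For TS-max, $\operatorname{err}(B)\le\sum_{t\le B}\varepsilon_t$, where $\varepsilon_t$ is the bound of Theorem 4.1(II) for $G_t$. In particular, if all degrees are at most three, then $\operatorname{err}(B)\le2B(2/3)^{m-1}$.*

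*(II) For every $m\ge2$ there are a sequence with all degrees at most three and a budget $B=O(m^4)$ for which FS has $\operatorname{err}(B)\ge0.4$.*

*Proof.* Let $Q_t$ be the transition matrix of TS-max on $G_t$, and let $W_t$ be its function $W$. The measure $W_t\mu^m$ is invariant under $Q_t$, so
$$\|\mu^mQ_t-\mu^m\|\le\mathbb E|W_t-1|\le\varepsilon_t.$$
After $B-1$ steps the frontier is thus within $\sum_{t<B}\varepsilon_t$ of $\mu^m$. In turn, $\mu^m$ is within $\varepsilon_B$ of an edge-uniform steady state for $G_B$. This proves (I). Part (II) is proved in Appendix B. $\square$

## 7 Related Work

The model and the goal of a nearly uniform joint steady state are due to Ribeiro and Towsley [1]. They compute the steady state of FS and compare it with that of independent walkers. Murai et al. [2] add random jumps and handle directed graphs, while keeping proportional selection. The steady state of FS is the Lahiri–Midzuno survey design [4], in which one unit is drawn in proportion to size and the rest uniformly (here with replacement).

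The closest ideas come from the problem of selecting one item from a fresh pool. A step of FS is a step of sampling importance resampling. Skare, Bølviken and Holden [5] reduce the bias of that method with leave-one-out corrections to the weights. Block and Polyanskiy [6] study rejection sampling from a finite pool, and TS-fixed is rejection sampling in random order, conditioned on an acceptance.

With $T=1/\max_j a_j$, the summands in (3) are the selection probabilities of the permute-and-flip mechanism of McKenna and Sheldon [7]. They are also those of the uniform race of Shin, Pang and Jun [8], who show that this parameter-free rule can be exponentially more accurate than importance resampling. TS-max changes these weights only for a walker whose degree is the unique maximum, and this change makes the walk reversible.

These works control which item is selected. Our pool is reused at every step, so its *joint* distribution must be preserved. To our knowledge, the optimization of this joint steady state, the signed integrals of TS-quartile, and the bounds of Section 5 are new.

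Uniform vertex marginals are easy to obtain if a step may be idle, as in the maximum-degree walk [9]. They also arise in the continuous-time form of FS [1] at a fixed time, when the number of samples is random. Our model requires one sampled edge at every step. On evolving graphs, Avin, Koucký and Lotker [10] show that a single simple random walk can have exponential cover time, and Figueiredo et al. [11] study continuous-time walks. Theorem 6.2 concerns the bias of several dependent walkers in discrete time.

## 8 Discussion and Future Work

The $m^{-1/2}$ distance of FS comes from proportional selection and is not inherent to multidimensional walks. A different selection rule makes it exponentially small on every fixed graph. Among reversible rules on a connected graph, the function $\Psi$ describes the best distance, up to the factors in Corollary 5.4.

On a static graph, our results control bias and distance from stationarity. They do not claim a lower variance for a single run. TS also requires coordination between walkers, which the continuous-time form of FS avoids. The constants for TS-max are small, but those proved for TS-quartile are too large to guide practice, and we have not evaluated TS on real networks.

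Two questions remain. Can the factor $d/d_{\min}$ in Corollary 5.4 be removed by a parameter-free rule? And on graphs that are not neutral, how much can a non-reversible schedule gain by knowing the graph?

## Appendix A: Proof of the Quartile Threshold Theorem

We prove Theorem 5.3. If $G$ is regular, (3) gives $W=1$ and there is nothing to prove. Otherwise put $k=m/4000\ge2$ and write
$$\varepsilon=\Psi(k)=e^{-\lambda k},\qquad\lambda>0.$$
We may assume $\lambda k\ge10$, since otherwise the claimed bound exceeds one.

The definition of $\Psi$ gives
$$\tau\le e^{-\lambda},\qquad h(s)\le2e^{-\lambda s}\quad(2\le s\le k). \tag{5}$$
In particular, $h(k)\le2\varepsilon$ and
$$\Pr(\text{some }a_i\ge k)\le mh(k)/k\le8000\,\varepsilon. \tag{6}$$
For $2\le\sigma\le k$, integration by parts and (5) give
$$\mathbb E_\pi\big[e^{\lambda a/2};\ \sigma\le a<k\big]\le e^{\lambda\sigma/2}h(\sigma)+\int_\sigma^k\frac\lambda2e^{\lambda s/2}h(s)\,ds\le4e^{-\lambda\sigma/2}. \tag{7}$$

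Let $1/T_i$ be the threshold of walker $i$, and let $T=\min_iT_i$. By (3),
$$W-1=-f(T)+\sum_i a_i\int_T^{T_i}f_i(t)\,dt. \tag{8}$$

We will establish three facts, for a suitable event $\mathcal G$:

- (a) $\Pr(\mathcal G^c)\le8002\,\varepsilon$;
- (b) $|W-1|\le5\varepsilon$ on $\mathcal G$;
- (c) $\Pr(S_1<m/2)\le\varepsilon$.

**These facts imply the theorem.** Lemma 4.2 gives $0<W\le\sum_i2a_i/S_i$. If $a_i\le S_i$ then $S_i\ge S/2$, so the terms with $a_i\le S_i$ sum to at most four. Hence
$$|W-1|\le3+\sum_i\frac{2a_i}{S_i}\,\mathbf 1\{a_i>S_i\}.$$
The last sum has mean at most $2m\,\mathbb E[h(S_1)/S_1]$. When $S_1\ge m/2$ we have $h(S_1)\le h(k)\le2\varepsilon$. Otherwise we use (c) and $S_1\ge(m-1)a_{\min}$. The mean is thus at most $8\varepsilon+4\varepsilon/a_{\min}$. With (a) and (b),
$$\mathbb E|W-1|\le(5+3\cdot8002+8)\,\varepsilon+4\varepsilon/a_{\min}\le25000\,\varepsilon/a_{\min}.$$
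Lemma 3.1 then finishes the proof. It remains to construct $\mathcal G$.

**Case 1: $\lambda\le200$.** Put $\sigma=\max(2,10/\lambda)$. Then $\sigma\le k$ and $10\le\lambda\sigma\le400$, so $m/\sigma\ge10\lambda k$. Define
$$X=\sum_{i=2}^m a_i\mathbf 1\{a_i<\sigma\},\qquad Y=\sum_{i=1}^m a_i\mathbf 1\{\sigma\le a_i<k\}.$$
Let $\mathcal G$ be the event that $X\ge m/2$, $Y\le m/16$, and all $a_i<k$.

By (5), $\mathbb EX=(m-1)(1-h(\sigma))$ lies in $[0.99m,m]$. The summands of $X$ are independent and lie in $[0,\sigma]$, so the Chernoff bound gives
$$\Pr(X<m/2)\le\exp\Big(-\frac{(0.49m)^2}{2\sigma m}\Big)\le e^{-0.12m/\sigma}\le\varepsilon.$$
This proves (c), since $S_1\ge X$.

Using $e^z-1\le ze^z$ and (7),
$$\mathbb Ee^{\lambda Y/2}\le(1+2\lambda e^{-5})^m\le e^{\lambda m/64}.$$
Hence $\Pr(Y>m/16)\le e^{-\lambda m/64}\le\varepsilon$. Together with (6), this proves (a).

On $\mathcal G$ we have $S\ge m/2$ and $a_i<k\le S/2$, so $S_i\ge S/2\ge m/4$ for all $i$. The entries that are at least $\sigma$ sum to at most $m/16\le S_i/4$. Every threshold is therefore below $\sigma$, and $T>1/\sigma$. By Lemma 4.2,
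$$\sum_i a_i\int_T^{T_i}|f_i|\le\sum_i\frac{2a_i}{S_i}e^{-TS_i/2}\le4e^{-m/(8\sigma)}.$$
If $a_j$ is a smallest entry, then $Ta_j\le1$, so $|f(T)|\le|f_j(T)|\le e^{-m/(8\sigma)}$. Since $m/(8\sigma)\ge\lambda k$, equation (8) proves (b).

**Case 2: $\lambda>200$.** Put $\eta=e^{-\lambda/2}$, and call walker $i$ *central* if $|a_i-1|\le\eta$. By Markov's inequality and (5), a walker is non-central with probability at most $2\tau/\eta\le2\eta$.

Let $Y_i=\max(a_i,2)$ if walker $i$ is non-central and $a_i<k$, and let $Y_i=0$ otherwise. Since $\mu\le\pi$ on $\{a\ge2\}$, equation (7) with $\sigma=2$ gives
$$\mathbb Ee^{\lambda Y_i/4}\le1+2\eta e^{\lambda/2}+4e^{-\lambda}\le4.$$
Consequently,
$$\Pr\Big(\sum_iY_i>m/16\Big)\le4^me^{-\lambda m/64}\le e^{-\lambda m/128}\le\varepsilon.$$
If $\sum_iY_i\le m/16$, then all but at most $m/32$ walkers have $a_i\ge1-\eta$, so every $S_i\ge m/2$. This proves (c). Let $\mathcal G$ be the event that $\sum_iY_i\le m/16$ and all $a_i<k$. Then (a) follows from (6).

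On $\mathcal G$ there are at most $m/32$ non-central walkers, and their entries sum to at most $m/16\le S_i/8$. Every threshold therefore lies in $[1-\eta,1+\eta]$.

For $t\in[1/(1+\eta),1/(1-\eta)]$, each central factor satisfies $|1-ta_j|\le3\eta$. The non-central factors have product at most $e^{tm/16}\le e^{m/8}$ in absolute value. Each of $f,f_1,\dots,f_m$ has at least $m/2$ central factors. Since $S\le2m$ and $T_i-T\le1$, equation (8) gives
$$|W-1|\le(1+2m)(3\eta)^{m/2}e^{m/8}\le e^{3m-\lambda m/4}\le\varepsilon.$$
This proves (b). $\square$

## Appendix B: Frontier Sampling on an Evolving Graph

We prove Theorem 6.2(II). The construction makes each walker drift slightly in one direction, and lets the drift accumulate.

**The graphs.** Let $N=200m+1$, and take blocks $1,\dots,N$ of three vertices each. For $1\le j<N$, *cell* $j$ consists of a triangle on block $j+1$ and a perfect matching between blocks $j$ and $j+1$. Cell $0$ is a triangle on block $1$, and cell $N$ is a triangle on block $N$.

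The even cells form one graph on all the vertices, and the odd cells form another. Every cell is connected and non-bipartite, with average degree two and maximum degree at most three. We alternate between the two graphs in phases of $R$ steps.

**One phase.** Within a phase, FS is a simple random walk on the Cartesian product of the $m$ cells occupied by the walkers [1, Lemma 5.1]. The Laplacian and signless Laplacian of this product are Kronecker sums of those of its factors. There are only two types of cell. So the second smallest eigenvalue of the former and the smallest eigenvalue of the latter are at least an absolute constant $c>0$.

Degrees in the product are at most $3m$. Every non-unit eigenvalue of the walk thus has modulus at most $1-c/(3m)$. Each state has stationary probability at least $6^{-m}/3$. Some $R=O(m^2)$ therefore brings the walk within $1/(100N^2)$ of stationarity from any start.

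We can thus couple FS, over $N^2$ phases and with failure probability at most $0.01$, to an ideal process in which the frontier is exactly stationary, given its cells, at the end of each phase.

All cells have the same average degree. In the stationary law, one uniformly chosen walker is therefore degree-biased within its cell, and the others are uniform within theirs. In a two-block cell, the upper block holds half of the vertices and three quarters of the total degree. A walker in such a cell thus ends the phase in the upper block with probability $\frac12+\frac1{4m}$.

**Many phases.** Let $J_t$ be the cell of a given walker in phase $t$ of the ideal process. From an interior value, $J_t$ increases by one with probability $\frac12+\frac1{4m}$ and otherwise decreases by one. It reflects at $0$ and $N$. With $X_t=N-J_t$, in all cases
$$\mathbb E[X_{t+1}^2-X_t^2\mid X_t]\le1-X_t/m.$$
Summing over $t\le N^2$ gives $\sum_t\mathbb EX_t\le2mN^2$. Hence some phase $t\le N^2$ has $\mathbb EX_t\le2m$. In that phase, each walker occupies a cell of index below $N/2$ with probability at most $0.02$.

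FS never selects a particular walker with probability above $3/m$. Allowing for the coupling error, an edge sampled in that phase lies in a cell of index below $N/2$ with probability at most $0.06+0.01$. These cells contain more than $0.49$ of the edges. Thus $\operatorname{err}(B)\ge0.4$ for some $B\le N^2R=O(m^4)$. $\square$
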